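# The Price of Unpairing: A Sharp Threshold at β = 1/3 for Aligning Language Models from Unpaired Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Density Ratio Optimization (DDRO) has been reported to match DPO even after the comparison data are split into separate lists of preferred and unpreferred responses. We ask how much this splitting costs when the goal is the policy that DPO itself targets. We determine the minimax Hellinger rates, with no bound on the reward range, and find that the cost is a constant factor if and only if the KL coefficient satisfies $\beta\le1/3$. In that regime the unpreferred responses alone attain the paired rate, whereas the preferred responses alone lose a factor equal to the coverage coefficient. A reparameterized DDRO estimator attains the optimal unpaired rate for every $\beta$ without a preference model. For $\beta\le 1/3$ its squared error is $O(1/n)$, while DPO on the intact pairs can have squared error of order $1/\sqrt n$ when preferences are not Bradley–Terry.

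## 1. Introduction

Language models are commonly aligned using comparisons between two responses to a prompt. Direct Preference Optimization (DPO; Rafailov et al., 2023) uses each comparison as a pair. KTO (Ethayarajh et al., 2024) and DDRO (Higuchi and Suzuki, 2025) need only a list of preferred responses and a list of unpreferred ones.

Higuchi and Suzuki trained DDRO on a paired dataset after deleting the links between the responses, and found it competitive with DPO. They regarded this as surprising, because deleting the links destroys information. Their experiment raises a quantitative question: *how much harder is it to learn DPO's target policy once the pairs are broken, and which list carries the information?*

With unlimited data nothing is lost, since win rates determine the Bradley–Terry fit (Zermelo, 1929). However, the map from win rates to that fit becomes arbitrarily ill-conditioned as the reward range grows. Identifiability therefore does not settle the finite-sample question. We make three contributions.

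1. **Methodological contribution.** We apply the logistic DDRO loss to the winner distribution that a policy induces. The resulting estimator learns DPO's target from unpaired data under arbitrary preferences, and adapts to the coverage of the target.
2. **Theoretical contribution.** We prove that the loser distribution determines the policy stably, with constants free of the number of responses and the reward range. With matching lower bounds, this gives the minimax rates for paired, unpaired, unpreferred-only and preferred-only data, and the threshold $\beta=1/3$.
3. **Comparison with DPO.** For every fixed $\beta<1$, the unpaired estimator has a polynomially better worst-case rate over general preferences than DPO run on the pairs.

Section 2 reviews earlier guarantees, Section 3 defines the problem and the estimator, and Section 4 states the results. All proofs are in the appendices.

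## 2. Related Work: Limitations of Existing Guarantees

**Unpaired methods.** Higuchi and Suzuki (2025) bound the squared $L^2$ error of DDRO for the preferred distribution $p^+$ by $O(n^{-1/2})$. Their constant depends on the smallest positive mass of $p^+$. Takahashi et al. (2026) remove that dependence by using a relative density ratio, at the same order in $n$. Neither analysis concerns the DPO policy or quantifies the value of the pairing. Alignment from unpreferred examples has been explored by Duan et al. (2024), among others.

**Paired methods.** Standard guarantees assume the Bradley–Terry model and contain a factor exponential in the reward range (Zhu et al., 2023; Huang et al., 2024; Jia et al., 2025). Wills et al. (2026) allow general preferences and bound the excess logistic risk of DPO with clipped scores, with an estimation term of order $n^{-1/2}$. Our unpaired upper bounds require neither the model nor a range bound.

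**Estimation from win rates.** The fact that the Bradley–Terry fit matches win rates is due to Zermelo (1929) and Ford (1957). Siththaranjan et al. (2024) developed the connection between reward learning and the Borda count. Error bounds for the fit, such as those of Simons and Yao (1999) and Bong and Rinaldo (2022), use a known comparison schedule and depend on gaps between strengths. Here the schedule is unobserved. Our lower bounds use the second-moment formula for *broken samples* of Bai and Hsing (2005), as stated by Jiao et al. (2025).

## 3. DDRO for the DPO Policy

### 3.1 Problem Setting

Let $\mathcal X$ and $\mathcal Y$ be finite sets of prompts and responses. All policies, including the known reference $p_{\rm ref}$, are strictly positive. When a prompt $x$ is fixed, we suppress it and write $q=p_{\rm ref}(\cdot\mid x)$.

A *preference* gives, for each prompt, a probability $P(y,z)\in(0,1)$ that $y$ beats $z$, with $P(y,z)+P(z,y)=1$. Cycles are allowed. A comparison draws $x\sim p_{\rm x}$, draws two responses independently from $q$, and labels them according to $P$. Let $L(y)=\sum_z q(z)P(z,y)$ be the loss rate of $y$. The joint law of the winner and loser $(y^+,y^-)$ and its marginals are

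$$
J(y,z)=2q(y)q(z)P(y,z),\qquad p^+=2q(1-L),\qquad p^-=2qL. \tag{1}
$$

Thus DDRO's assumption $p_{\rm ref}=tp^++(1-t)p^-$ holds exactly, with $t=1/2$.

From $n$ independent comparisons we form four types of data:

- **Paired:** the triples $(x_i,y_i^+,y_i^-)$.
- **Unpaired:** the multisets $\mathcal D_+=\{(x_i,y_i^+)\}$ and $\mathcal D_-=\{(x_i,y_i^-)\}$.
- **Unpreferred only:** $\mathcal D_-$.
- **Preferred only:** $\mathcal D_+$.

Fix $\beta>0$ and let $\sigma$ be the sigmoid. The *DPO policy* $\pi^*$ minimizes, at each prompt and over all policies, the population loss

$$
-\mathbb E_{J}\log\sigma\Big(\beta\log\frac{\pi(y^+)}{q(y^+)}-\beta\log\frac{\pi(y^-)}{q(y^-)}\Big). \tag{2}
$$

For Bradley–Terry preferences with reward $r$, it is the usual RLHF solution $\pi^*\propto qe^{r/\beta}$.

**Assumption 3.1 (Realizability).** The learner knows a class $\Pi$ of at most $N\ge2$ policies that contains $\pi^*$.

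The *coverage coefficient* of a policy is $C(\pi)=\max_{x,y}\pi(y\mid x)/p_{\rm ref}(y\mid x)$. It does not bound this ratio from below, so the reward range is unrestricted. We measure error by the squared Hellinger distance $H^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$, and write $\bar H^2$ for its average over prompts.

### 3.2 The Proposed Estimator

A policy $\pi$ defines *strengths* $v\propto(\pi/q)^\beta$ and a Bradley–Terry preference

$$P_\pi(y,z)=\frac{v(y)}{v(y)+v(z)}.$$

Let $J_\pi$ and $p^\pm_\pi$ be the corresponding laws in (1). The following fact is classical; Appendix A recalls the proof.

**Proposition 3.2 (Zermelo).** For every preference, $\pi^*$ exists, is unique, and depends smoothly on $P$. It is the only policy with $p^+_{\pi}=p^+$, or equivalently $p^-_{\pi}=p^-$.

Hence the two marginal models are correctly specified even when the joint model $J_\pi$ is not. We take the logistic DDRO loss with $t=1/2$, without smoothing or KL penalty, and use $p_\pi^+$ as its model for $p^+$. Its implied model for $p^-$ is $2p_{\rm ref}-p_\pi^+=p_\pi^-$. Up to an additive constant, the loss is

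$$
\hat{\mathcal L}=\hat{\mathcal L}_++\hat{\mathcal L}_-,\qquad
\hat{\mathcal L}_\pm(\pi)=-\frac1n\sum_{(x,y)\in\mathcal D_\pm}\log p_\pi^\pm(y\mid x).
$$

Given $\delta\in(0,1)$, put $\Lambda=\log(2N/\delta)$. Our estimator is the best-covered near-minimizer:

$$
\hat\pi\in\arg\min\Big\{C(\pi):\ \pi\in\Pi,\ \hat{\mathcal L}(\pi)\le\min_\Pi\hat{\mathcal L}+4\Lambda/n\Big\}. \tag{3}
$$

## 4. Theoretical Analysis

We first bound the error of (3), then show that the bound is optimal, and finally compare with DPO. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

### 4.1 Estimation error bound

For a sufficiently large universal constant $K$, define the increasing concave function

$$
\omega_{\beta,C}(s)=
\begin{cases}
576\,C^2s/\beta^2, & \beta\le1/3,\\[2pt]
K(1-\beta)^{-1/2}(C^2s)^{\frac{1+\beta}{4\beta}}, & 1/3<\beta<1,\\[2pt]
4C^2(16s)^{\frac1{2\beta}}, & \beta\ge1.
\end{cases}
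$$

**Theorem 4.1 (Stability).** Fix a prompt and policies $\pi_0,\pi_1\le Cq$. Let $h=H(p^-_{\pi_0},p^-_{\pi_1})$. Then

$$H^2(\pi_0,\pi_1)\le\omega_{\beta,C}(h^2).$$

For every $\beta<1$, we also have $\|\pi_0-\pi_1\|_1\le 34\,Ch/(\beta\sqrt{1-\beta})$.

The proof is in Appendix B. Its main step tests the linearized win-rate equations against the reward perturbation weighted by $v^2$. With this weight, the resulting quadratic form is positive apart from a rank-one term, and normalizing the strengths removes that term.

**Theorem 4.2 (Error bound).** For any preference satisfying Assumption 3.1, with probability at least $1-\delta$,

$$\bar H^2(\hat\pi,\pi^*)\le\omega_{\beta,C(\pi^*)}\Big(\frac{8\log(2N/\delta)}{n}\Big).$$

The same bound holds if (3) uses only $\hat{\mathcal L}_-$.

The proof is in Appendix C. Only the coverage of the target enters, and the learner need not know it.

### 4.2 Minimax rates

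For each type of data, define

$$\mathfrak R=\sup\ \inf_{\hat\pi}\ \max_{\pi^*\in\Pi}\ \mathbb E\,\bar H^2(\hat\pi,\pi^*).$$

The outer supremum is over $(\mathcal X,\mathcal Y,p_{\rm x},p_{\rm ref},\Pi)$ with $|\Pi|\le N$ and $C(\pi)\le C$ for all $\pi\in\Pi$. The estimator is arbitrary, and the preference is $P_{\pi^*}$.

**Theorem 4.3 (The price of unpairing).** Let $C\ge9$ and $\varepsilon=(\log N)/n$. Up to constant factors, $\mathfrak R$ is the minimum of $1$ and the following entry.

| Data | $\beta\le 1/3$ | $1/3<\beta<1$ | $\beta\ge1$ |
|---|---|---|---|
| Paired | $C^2\varepsilon/\beta^2$ | $C^2\varepsilon$ | $\varepsilon^{1/\beta}$ |
| Unpaired | $C^2\varepsilon/\beta^2$ | $(C^2\varepsilon)^{(1+\beta)/(4\beta)}$ | $\varepsilon^{1/(2\beta)}$ |
| Unpreferred only | $C^2\varepsilon/\beta^2$ | $(C^2\varepsilon)^{(1+\beta)/(4\beta)}$ | $\varepsilon^{1/(2\beta)}$ |
| Preferred only | $C^3\varepsilon/\beta^2$ | $(C^3\varepsilon)^{(1+\beta)/(4\beta)}$ | $\varepsilon^{1/(2\beta)}$ |

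The constants are universal for $\beta\le1/3$, depend only on $\beta$ for $1/3<\beta<1$, and depend on $(\beta,C)$ for $\beta\ge1$. The upper bounds in the last three rows hold for every preference satisfying Assumption 3.1.

The proof is in Appendix D. The paired row is elementary and serves as the benchmark. Unpairing preserves its rate exactly when $\beta\le1/3$, a range that includes the common choice $\beta=0.1$.

The two lists differ because the responses favored by $\pi^*$ may lose only a fraction $1/C$ of their comparisons. A change in their strengths moves $p^+$ and $p^-$ by equal absolute amounts, but the relative change in $p^-$ is about $C$ times larger.

**Example 4.4 (Origin of the threshold).** Take three responses with reference masses of orders $(1,\xi,1)$ and strengths of orders $(1,\xi,\xi^2)$. Weakening the middle response makes it lose more often to the top one. We can weaken the bottom response at the same time so that the middle response's total loss rate is unchanged to first order in $\xi$. The marginals then move by $O(\xi^4)$ in squared Hellinger distance, while the policy moves by order $\xi^{1+1/\beta}$. The latter is larger precisely when $\beta>1/3$.

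By the last inequality of Theorem 4.1, the total variation error remains $O(n^{-1/2})$ for every $\beta<1$. The loss for $1/3<\beta<1$ therefore concerns relative accuracy on responses that are rare under $\pi^*$, which Hellinger distance detects.

### 4.3 Connection to DPO

Under Bradley–Terry preferences, DPO is maximum likelihood and attains the paired rate. Under general preferences it can miss this rate, even for its own target.

**Theorem 4.5.** There are universal constants $c,n_0>0$ with the following property. For every $\beta>0$ and $n\ge n_0$, there is a one-prompt problem with $\Pi=\{\pi^*,\pi'\}$, both of coverage at most $4$, in which the empirical DPO minimizer over $\Pi$ satisfies

$$\Pr\Big[H^2(\hat\pi_{\rm DPO},\pi^*)\ge c\min\Big\{1,\frac1{\beta^2\sqrt n}\Big\}\Big]\ge\frac13 .$$

The proof is in Appendix E. In the example, rare upsets across a reward gap of order $\sqrt n$ contribute substantially to the population loss but are often absent from the sample. By contrast, Theorem 4.2 gives the exponent $\min\{1,(1+\beta)/(4\beta)\}$, which exceeds $1/2$ for every $\beta<1$.

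## 5. Conclusion

For $\beta\le1/3$, discarding the pairing, and even discarding every preferred response, changes the minimax Hellinger risk for the DPO policy by only a constant factor. Above $1/3$ the loss is polynomial in $n$, with the exponents of Theorem 4.3.

These are worst-case statistical results for comparisons drawn from the reference policy. They concern the reparameterized estimator (3), since the original DDRO targets $p^+$. Evaluating $p_\pi^\pm$ requires an expectation over $p_{\rm ref}$, and we have not studied its approximation or run experiments.

## References

- Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probab. Theory Related Fields*.
- Bong, H. and Rinaldo, A. (2022). Generalized results for the existence and consistency of the MLE in the Bradley–Terry–Luce model. arXiv:2110.11487.
- Duan, S. et al. (2024). Negating negatives: Alignment with human negative samples via distributional dispreference optimization. *Findings of EMNLP*.
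- Ethayarajh, K. et al. (2024). KTO: Model alignment as prospect theoretic optimization. *ICML*.
- Ford, L. R. (1957). Solution of a ranking problem from binary comparisons. *Amer. Math. Monthly*.
- Higuchi, R. and Suzuki, T. (2025). Direct density ratio optimization. arXiv:2505.07558.
- Huang, A. et al. (2024). Correcting the mythos of KL-regularization. arXiv:2407.13399.
- Jia, Z., Rakhlin, A. and Xie, T. (2025). Do we need to verify step by step? arXiv:2502.10581.
- Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited. arXiv:2503.14619.
- Rafailov, R. et al. (2023). Direct preference optimization. *NeurIPS*.
- Simons, G. and Yao, Y.-C. (1999). Asymptotics when the number of parameters tends to infinity in the Bradley–Terry model for paired comparisons. *Ann. Statist.*
- Siththaranjan, A., Laidlaw, C. and Hadfield-Menell, D. (2024). Distributional preference learning. *ICLR*.
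- Takahashi, H. et al. (2026). Relative density ratio optimization for stable and statistically consistent model alignment. arXiv:2604.04410.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Wills, J., Li, Y., Ying, Y. and Zhou, D.-X. (2026). Statistical learning theory for direct preference optimization. arXiv:2610.25856.
- Zermelo, E. (1929). Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. *Math. Z.*
- Zhang, T. (2006). From ε-entropy to KL-entropy. *Ann. Statist.*
- Zhu, B., Jordan, M. I. and Jiao, J. (2023). Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. *ICML*.

## A. Proof of Proposition 3.2

In the appendices, $E$ denotes expectation over independent responses drawn from $q$, and $\|\cdot\|$ is the $L^2(q)$ norm.

Policies correspond to vectors $r=\beta\log(\pi/q)$ modulo constants. Since $J(y,z)+J(z,y)=2q(y)q(z)$, the loss (2) equals

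$$
\sum_{y,z}J(y,z)\log\big(1+e^{r(z)-r(y)}\big)=E\log\big(e^{r(y)}+e^{r(z)}\big)-\sum_yp^+(y)r(y). \tag{4}
$$

It is coercive modulo constants because $J>0$. Its Hessian is the Laplacian of a complete graph with positive weights, so it is positive definite modulo constants. Its gradient is $p_\pi^+-p^+$. This gives existence, uniqueness and the characterization. Smoothness follows from the implicit function theorem. ∎

## B. Proof of Theorem 4.1

By Proposition 3.2 we may assume $h>0$. Put $\alpha=1/\beta$.

**Step 1: Normalization.** The vectors $(\pi_i/(Cq))^\beta$ take values in $(0,1]$. Scale down the one with the larger mean to obtain strengths $v_0,v_1\le1$ with $Ev_0=Ev_1=m$. Then

$$m\ge C^{-\max\{1,\beta\}}, \tag{5}$$

by $t^\beta\ge t$ on $[0,1]$ when $\beta\le1$, and by Jensen's inequality when $\beta\ge1$.

For unit vectors $e,e'$ in any norm and $c\ge0$, the distance from $e$ to $ce'$ is at least $|1-c|$. It is therefore at least half the distance from $e$ to $e'$. Consequently,

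$$
H(\pi_0,\pi_1)\le2\sqrt C\,\|v_0^{\alpha/2}-v_1^{\alpha/2}\|,\qquad
\|\pi_0-\pi_1\|_1\le2C\,E|v_0^\alpha-v_1^\alpha|. \tag{6}
$$

Let $L_i$ be the loss rates of $v_i$, and put $g=L_0-L_1$. Then $L_i\ge m/2$ and

$$h^2=2E(\sqrt{L_0}-\sqrt{L_1})^2\ge E\frac{g^2}{L_0+L_1}. \tag{7}$$

**Step 2: Interpolation.** Apply Proposition 3.2 to $(1-s)P_{\pi_0}+sP_{\pi_1}$. This gives a smooth path of strengths $v_s$ from $v_0$ to $v_1$, normalized by $Ev_s=m$, with loss rates

$$L_s(y)=E_z\frac{v_s(z)}{v_s(y)+v_s(z)}=(1-s)L_0(y)+sL_1(y)\ge m/2.$$

At a maximizer of $v_s$ we have $L_s\le m/\max v_s$. Hence $v_s\le2$.

Write $v=v_s$ and $a=\partial_sv_s$, and set

$$k(y,z)=\frac{v(y)v(z)}{(v(y)+v(z))^2},\qquad d(y)=E_zk(y,z).$$

Since $v\le2$,

$$d\ge vL_s/4\ge mv/8. \tag{8}$$

Differentiating the normalization and the loss rates gives

$$Ea=0,\qquad g(y)=E_z\Big[k(y,z)\Big(\frac{a(y)}{v(y)}-\frac{a(z)}{v(z)}\Big)\Big]. \tag{9}$$

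Lemma B.1 below, followed by (8) and (7), yields

$$E[da^2]\le E\frac{v^2g^2}{d}\le8E\frac{g^2}{L_s}\le\frac{8h^2}{\min\{s,1-s\}}.$$

Therefore

$$\int_0^1\sqrt{E[da^2]}\,\mathrm ds\le8h. \tag{10}$$

**Step 3: The case $\beta\le1/3$.** For any $\beta\le1$, equations (5), (8) and (10) give

$$
\|v_0^{3/2}-v_1^{3/2}\|\le\frac32\int_0^1\sqrt{E[va^2]}\,\mathrm ds\le12\sqrt{8/m}\;h\le36\sqrt C\,h. \tag{11}
$$

If $\alpha\ge3$, the map $t\mapsto t^{\alpha/3}$ is $(\alpha/3)$-Lipschitz on $[0,1]$. Thus (6) gives $H(\pi_0,\pi_1)\le24Ch/\beta$.

**Step 4: Small strengths.** Let $\beta<1$ and $\tau>0$. For $j\ge0$, put $A_j=\{y:2^{-j-1}\tau<v(y)\le2^{-j}\tau\}$. On $A_j\times A_j$ we have $k\ge2/9$, so $d\ge\frac29q(A_j)$ on $A_j$. Summing over $j$ and using $4^{\alpha-1}\ge\alpha$,

$$
E\frac{v^{2\alpha-2}\mathbf 1_{v\le\tau}}{d}\le\frac92\cdot\frac{\tau^{2\alpha-2}}{1-4^{1-\alpha}}\le\frac92\cdot\frac{\tau^{2\alpha-2}}{1-\beta}.
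$$

Cauchy–Schwarz and (10) now give

$$
E\big|(v_0\wedge\tau)^\alpha-(v_1\wedge\tau)^\alpha\big|
\le\alpha\int_0^1E\big[v^{\alpha-1}|a|\mathbf 1_{v\le\tau}\big]\mathrm ds
\le\frac{17\,\tau^{\alpha-1}h}{\beta\sqrt{1-\beta}}. \tag{12}
$$

Taking $\tau=1$ and using (6) proves the $\ell_1$ assertion.

**Step 5: The case $1/3<\beta<1$.** Decompose

$$v^{\alpha/2}=(v\vee\tau)^{\alpha/2}+(v\wedge\tau)^{\alpha/2}-\tau^{\alpha/2}.$$

As a function of $v^{3/2}$, the first term is $\tau^{(\alpha-3)/2}$-Lipschitz, so (11) applies. For the second term, use $(\sqrt b-\sqrt{b'})^2\le|b-b'|$ and (12). By (6),

$$H^2(\pi_0,\pi_1)\lesssim\tau^{\alpha-3}C^2h^2+\frac{\tau^{\alpha-1}Ch}{\sqrt{1-\beta}}.$$

The choice $\tau^2=Ch$ proves the claim.

**Step 6: The case $\beta\ge1$.** Put $D=\|\sqrt{v_0}-\sqrt{v_1}\|^2$, $w=v_0+v_1$ and $\phi=(v_1-v_0)/w$. Direct calculation gives

$$
P_{\pi_1}(y,z)-P_{\pi_0}(y,z)=\frac{w(y)w(z)(\phi(y)-\phi(z))}{2(v_0(y)+v_0(z))(v_1(y)+v_1(z))}.
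$$

Its average over $z$ is $g(y)$. Symmetrizing, and using $v_i\le1$, $Ew=2m$ and $E[w\phi]=0$,

$$E[g\phi]\ge\frac1{16}E\big[w(y)w(z)(\phi(y)-\phi(z))^2\big]=\frac m4E[w\phi^2]\ge\frac m4D.$$

Also $E[g\phi]\le E|g|=\mathrm{TV}(p^-_{\pi_0},p^-_{\pi_1})\le h$. Hence $D\le4h/m$.

On $[0,1]$, the map $t\mapsto t^\alpha$ is $\alpha$-Lipschitz for $\alpha\ge1$, and $\alpha$-Hölder with constant one for $\alpha\le1$. Thus (6) and Jensen's inequality give

$$
H^2(\pi_0,\pi_1)\le4CD/\beta^2\ \ (\beta\le1),\qquad H^2(\pi_0,\pi_1)\le4CD^{1/\beta}\ \ (\beta\ge1). \tag{13}
$$

The second bound, together with (5), completes the proof. ∎

### B.1 Auxiliary lemma

**Lemma B.1.** Let $v>0$, define $k$ and $d$ as above, and let $a,g$ satisfy (9). Then $E[da^2]\le E[v^2g^2/d]$.

*Proof.* Multiply the formula for $g(y)$ by $v(y)a(y)$ and average:

$$E[gva]=E[da^2]-E\Big[\frac{v(y)^2}{(v(y)+v(z))^2}\,a(y)a(z)\Big].$$

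The symmetrization of the last kernel is $\frac12-k(y,z)$. Hence

$$E[gva]=E[da^2]+E[k(y,z)a(y)a(z)]-\tfrac12(Ea)^2.$$

The last term vanishes. The middle term is nonnegative, because it equals

$$\int_0^\infty t\,\big(E[ave^{-tv}]\big)^2\,\mathrm dt.$$

Thus $E[da^2]\le E[gva]\le\sqrt{E[da^2]\,E[v^2g^2/d]}$. ∎

## C. Proof of Theorem 4.2

We use the standard likelihood argument (see Zhang, 2006). Write $\bar h_\pm^2(\pi)=\bar H^2(p_\pi^\pm,p_{\pi^*}^\pm)$. By Proposition 3.2, each list is an i.i.d. sample from $p_{\rm x}p^\pm_{\pi^*}$. Therefore

$$
\mathbb E\exp\Big(-\frac n2\big[\hat{\mathcal L}_\pm(\pi)-\hat{\mathcal L}_\pm(\pi^*)\big]\Big)=\Big(1-\frac{\bar h_\pm^2(\pi)}2\Big)^n\le e^{-n\bar h_\pm^2(\pi)/2}.
$$

By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$\hat{\mathcal L}_\pm(\pi)-\hat{\mathcal L}_\pm(\pi^*)\ge\bar h_\pm^2(\pi)-2\Lambda/n \tag{14}$$

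for both signs and all $\pi\in\Pi$. No independence between the lists is needed.

On this event $\pi^*$ is feasible in (3), so $C(\hat\pi)\le C(\pi^*)$. Feasibility of $\hat\pi$ and (14) give $\bar h_-^2(\hat\pi)\le8\Lambda/n$. Both conclusions also hold when only $\hat{\mathcal L}_-$ is used. Apply Theorem 4.1 at each prompt and average, using the concavity of $\omega$. ∎

## D. Proof of Theorem 4.3

For two policies at one prompt, let $h_J$, $h_+$ and $h_-$ be the Hellinger distances between their laws $J_\pi$, $p^+_\pi$ and $p^-_\pi$.

### D.1 Upper bounds

Consider maximum likelihood over $\Pi$ based on the pairs, on $\mathcal D_+$, or on $\mathcal D_-$. Integrating the tail bound (14), or its analogue for $J_\pi$, shows that the corresponding prompt-averaged squared distance has expectation $\lesssim\varepsilon$. Only the paired case uses $P=P_{\pi^*}$. Theorem 4.1 and Jensen's inequality now give the unpreferred-only row, and hence the unpaired row.

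For the other rows, use the notation of Appendix B. Since $m/2\le L_i\le1$,

$$h_-^2\le\frac{Eg^2}{m}\le\frac4mE\big(\sqrt{1-L_0}-\sqrt{1-L_1}\big)^2=\frac{2h_+^2}{m}.$$

With (5) and Theorem 4.1, this gives the preferred-only row.

Finally, $h_J^2$ is the mean squared distance between the unit vectors $\big(\sqrt{P_{\pi_i}(y,z)},\sqrt{P_{\pi_i}(z,y)}\big)$, $i=0,1$. The distance between two planar unit vectors is at least the absolute value of their determinant. Hence

$$
h_J^2\ge\frac14E\Big(\sqrt{v_0(y)v_1(z)}-\sqrt{v_0(z)v_1(y)}\Big)^2=\frac{m^2-(E\sqrt{v_0v_1})^2}2\ge\frac{mD}4.
$$

With (5) and (13), this gives the paired row. The truncation at $1$ follows from $H^2\le2$.

### D.2 Lower bounds

Put $M=\lfloor\log_2N\rfloor$ and $\eta^2=M/(400n)$, which is of order $\varepsilon$. By Lemma D.1 below, it suffices to construct two well-separated policies whose relevant data laws are within distance $\eta$. Paired lower bounds apply to every row, and unpaired lower bounds apply to both single lists.

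Let $\mu=1/C$ and $\alpha=1/\beta$, and let $c$ be a small universal constant. In each construction, all strengths are at most $1$ and a response of mass $\mu$ has strength $1$. Thus the policy $qv^\alpha/Ev^\alpha$ has coverage at most $C$.

**Construction 1 ($\beta<1$).** For $0<b\le\beta$, take

$$q=(\mu,\mu,1-2\mu),\qquad v_0=(1,e^{-b},\zeta),\qquad v_1=(e^{-b},1,\zeta).$$

In the limit $\zeta\to0$, only the comparison between the first two responses differs. It has probability $2\mu^2$, and its outcome probabilities lie in $[1/4,3/4]$ and change by at most $b/2$. The win rates of these two responses exceed $1/2$ and change by at most $\mu b/2$. The squared distance between the policies tends to $2(1-e^{-b/(2\beta)})^2/(1+e^{-b/\beta})$. So, for small enough $\zeta>0$,

$$h_J^2\lesssim\mu^2b^2,\qquad h_+^2\lesssim\mu^3b^2,\qquad H^2(\pi_0,\pi_1)\gtrsim b^2/\beta^2.$$

Take $b=\min\{\beta,cC\eta\}$ for paired data, and $b=\min\{\beta,cC^{3/2}\eta\}$ for preferred-only data. This proves all entries with $\beta\le1/3$, and the paired entry with $1/3<\beta<1$.

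**Construction 2 ($1/3<\beta<1$).** For $0<\xi\le1/2$, put $\nu=1-\mu-\mu\xi\ge5/6$ and take

$$q=(\mu,\mu\xi,\nu),\qquad v=(1,\ t,\ \mu t^2/\nu),$$

with $t=\xi$ for $v_0$ and $t=\xi/4$ for $v_1$. The third response is the weakest. For either value of $t$,

$$
L(1)-\frac\mu2=\frac{\mu\xi t}{1+t}+\frac{\mu t^2}{1+\mu t^2/\nu}\in[0,2\mu\xi^2],
$$

$$
L(2)-\mu-\frac{\mu\xi}2=\mu t\Big(\frac1{1+\mu t/\nu}-\frac1{1+t}\Big)\in[0,\mu\xi^2].
$$

Since $EL=1/2$ for every preference, $g=L_0-L_1$ has mean zero. Therefore $|g(3)|\le3\mu^2\xi^2$ and $Eg^2\lesssim\mu^3\xi^4$. Everywhere $L\ge\mu/2$ and $1-L\ge\nu/2$, so

$$h_-^2\lesssim\mu^2\xi^4,\qquad h_+^2\lesssim\mu^3\xi^4.$$

As $\alpha>1$, we have $\mu\le Ev^\alpha\le\mu(1+2\xi^2)\le3\mu/2$. Thus $\pi_0(2)\ge\frac23\xi^{1+\alpha}$ and $\pi_1(2)\le\frac14\xi^{1+\alpha}$, which gives $H^2(\pi_0,\pi_1)\gtrsim\xi^{1+\alpha}$.

Take $\xi^2=\min\{1/4,cC\eta\}$ for unpaired data, and $\xi^2=\min\{1/4,cC^{3/2}\eta\}$ for preferred-only data. This proves the remaining entries with $1/3<\beta<1$.

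**Construction 3 ($\beta\ge1$).** For $0<\xi\le1$, take $q=(\mu,1-\mu)$, $v_0=(1,\xi)$ and $v_1=(1,\xi/2)$. The comparison probabilities change by at most $\xi$, while $L$ and $1-L$ are at least $\mu/2$. Hence $h_J^2\lesssim\xi$ and $h_\pm^2\lesssim C\xi^2$.

The masses $\pi_i(2)$ are at most $C\xi^\alpha$ and differ by at least $\mu(1-\mu)(1-2^{-\alpha})\xi^\alpha$. So $H^2(\pi_0,\pi_1)\ge c_{\beta,C}\,\xi^\alpha$. Take $\xi=\min\{1,c\eta^2\}$ for paired data, and $\xi=\min\{1,c\eta/\sqrt C\}$ for unpaired data. ∎

### D.3 Auxiliary lemma

**Lemma D.1.** Let $\pi_0,\pi_1\le Cq$. Then $\mathfrak R\ge H^2(\pi_0,\pi_1)/40$ in each of the following cases:

1. The data are paired and $h_J\le\eta$.
2. The data are preferred-only and $h_+\le\eta$.
3. The data are unpaired, $h_+,h_-\le\eta$, and some response $o$ of mass $\nu=q(o)\ge5/6$ has the smallest strength under both policies.

*Proof.* We first bound the total variation distance between the two data laws for $j$ comparisons at one prompt. In cases 1 and 2 it is at most $\sqrt j\,\eta$, by subadditivity of $H^2$ over products.

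In case 3 the lists are dependent. Fix either policy. Let $Q_j$ be the law of the two lists, each in an independent uniformly random order, and let $Q_j^0=(p^+)^{\otimes j}\otimes(p^-)^{\otimes j}$. Let $1=\lambda_0\ge\lambda_1\ge\cdots$ be the singular values of the matrix $J(y,z)/\sqrt{p^+(y)p^-(z)}$.

The broken-sample formula (Bai and Hsing, 2005; Jiao et al., 2025, Theorem 1 and Remark 1) states that $1+\chi^2(Q_j\|Q_j^0)$ is the coefficient of $t^j$ in $\prod_{i\ge0}(1-\lambda_i^2t)^{-1}$. If $S=\sum_{i\ge1}\lambda_i^2<1$, this coefficient is at most $\prod_{i\ge1}(1-\lambda_i^2)^{-1}\le(1-S)^{-1}$. Here

$$1+S=\sum_zq(z)\sum_y\frac{q(y)P(y,z)}{L(z)}\cdot\frac{P(y,z)}{1-L(y)}.$$

For each $z$, the weights $q(y)P(y,z)/L(z)$ sum to one. Moreover, $1-L(y)\ge\nu P(y,o)\ge\nu/2$. The inner sum is therefore at most $1$ for $z=o$, and at most $2/\nu$ otherwise. Hence $S\le2(1-\nu)/\nu\le2/5$, and

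$$\mathrm{TV}(Q_j,Q_j^0)\le\tfrac12\sqrt{\chi^2(Q_j\|Q_j^0)}\le\tfrac12\sqrt{2/3}.$$

By the triangle inequality, the two unpaired laws are within $\sqrt{2/3}+\sqrt{2j}\,\eta$ in total variation.

Now apply Assouad's method (Tsybakov, 2009). Take $M$ equally likely prompts, and let $\Pi$ contain the $2^M\le N$ policies that use $\pi_0$ or $\pi_1$ at each prompt. Given the prompt counts, the data at different prompts are independent. Each count has mean $n/M$. So two policies that differ at one prompt give data laws at total variation distance at most $\sqrt{2/3}+\sqrt{2/400}<0.9$.

At that prompt, every estimate satisfies $H^2(\hat\pi,\pi_0)+H^2(\hat\pi,\pi_1)\ge\frac12H^2(\pi_0,\pi_1)$. Its risk there, averaged over the two policies, is thus at least $\frac14(1-0.9)H^2(\pi_0,\pi_1)$. Averaging over prompts and over $\Pi$ proves the lemma. ∎

## E. Proof of Theorem 4.5

**The instance.** Let $R=\lceil\sqrt n\rceil\ge3$. The responses are $a,b,1,\dots,R$, with

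$$q(a)=q(b)=\tfrac14,\quad q(j)=\tfrac1{2R},\qquad r(a)=r(b)=0,\quad r(j)=-j.$$

Start from the Bradley–Terry preference with reward $r$. Decrease $P(j+1,j)$ by $1/4$ for $1\le j<R$, increase $P(R,1)$ by $1/4$, and adjust the reverse probabilities accordingly. Since $\sigma(-1)>1/4$, this is a valid preference. Every win rate is unchanged, so $\pi^*\propto qe^{r/\beta}$ by Proposition 3.2.

Put $\theta=1/72$ and $\pi'\propto qe^{(r+u)/\beta}$, where

$$u(a)=\theta/\sqrt R,\qquad u(b)=0,\qquad u(j)=-\theta j.$$

Both policies have coverage at most $4$, because $a$ has maximal reward under both. We have $\pi^*(a)=\pi^*(b)\ge1/4$ and $\pi'(b)/\pi'(a)=e^{-u(a)/\beta}$. These two coordinates alone give

$$H^2(\pi^*,\pi')\ge\tfrac18\big(1-e^{-u(a)/(2\beta)}\big)^2\gtrsim\min\{1,\beta^{-2}n^{-1/2}\}.$$

**The loss difference.** Let $Z$ be the DPO loss of $\pi'$ minus that of $\pi^*$ on one comparison. List the two compared responses as $y,z$ in the order $a,b,1,\dots,R$. Put $\rho=r(y)-r(z)\ge0$ and $\Delta=u(y)-u(z)$. Then $0\le\Delta\le\theta\rho+\theta/\sqrt R$. Since $\Pr(\rho=j)\le1/R$ for $j\ge1$, and $\sum_{j\ge1}j^2e^{-j}<2$,

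$$W:=E[e^{-\rho}\Delta^2]\le6\theta^2/R.$$

Write $\ell(t)=\log(1+e^{-t})$. Then

$$Z=\ell(\rho+\Delta)-\ell(\rho)+\Delta\,\mathbf 1\{z\text{ wins}\}.$$

On $[\rho,\infty)$, both $|\ell'|$ and $\ell''$ are at most $e^{-\rho}$. Under the unmodified preference, $z$ wins with probability $-\ell'(\rho)$. By Taylor's theorem, the conditional mean of $Z$ then lies in $[0,\frac12e^{-\rho}\Delta^2]$. By (4), the modification does not change the overall mean. Hence $\mathbb EZ\le3\theta^2/R$.

Let $B$ be the event that the compared pair is $\{1,R\}$, so $\Pr(B)=1/(2R^2)$. On $B$, the modification raises the conditional mean of $Z$ by $\theta(R-1)/4$. Thus $\mathbb E[Z\mathbf 1_B]\ge\theta/(12R)$, and $\tilde Z=Z\mathbf 1_{B^c}$ satisfies

$$\mathbb E\tilde Z\le\frac{3\theta^2}R-\frac{\theta}{12R}=-\frac\theta{24R}.$$

Outside $B$, the response $z$ wins with probability at most $e^{-\rho}$, and then $|Z|\le\Delta$. When $y$ wins, $|Z|\le e^{-\rho}\Delta$. Therefore $\mathbb E\tilde Z^2\le2W\le12\theta^2/R$.

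**The failure event.** Chebyshev's inequality gives

$$\Pr\Big(\sum_{i=1}^n\tilde Z_i\ge0\Big)\le\frac{6912\,R}{n},$$

which is at most $1/6$ for $n\ge n_0$. The probability that $B$ occurs in the sample is at most $n/(2R^2)\le1/2$. With probability at least $1/3$, therefore, $\sum_iZ_i=\sum_i\tilde Z_i<0$, and DPO selects $\pi'$. ∎
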